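\documentclass[a4paper]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\tr}{tr}

\title{Coded Caching with Random and Design-Based Placements: Subpacketization lower bounds beyond clique covers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Decentralized coded caching serves $K$ users at rate about $(1-\mu)/\mu$, where $\mu$ is the cached fraction, provided that the number $F$ of subfiles per file is very large. Clique cover delivery is known to need $F$ exponential in $K$ for this. We show that large subpacketization remains necessary for much more general delivery. Let $\mu\in(0,1)$ be fixed, let there be at least $K$ files, and let the users cache uncoded subfiles independently and uniformly at random. If $F\leq K^a$ for a constant $a>0$, then with high probability \textit{every} delivery scheme, linear or not, has rate at least $(1-\mu)/(1-(1-\mu)^{a/(a+1)})-o(1)$. Hence no polynomial subpacketization attains the decentralized rate, and subpolynomial subpacketization forces unbounded rate. For linear delivery over a field of characteristic zero, with any symbol extension, the rate is $\Omega(\sqrt{K/\log(KF)})$, so constant rate needs exponential subpacketization. We also obtain polynomial subpacketization bounds for placements based on $2$-designs. For arbitrary delivery, a gap remains between our bound and the exponential subpacketization of known schemes.
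\end{abstract}

\section{Introduction}
Memory at the edge of a network is cheap, while bandwidth at peak hours is not. \textit{Coded caching}, introduced by Maddah-Ali and Niesen \cite{MaN}, converts the first into the second by letting one broadcast serve many users with different demands.

A server holds $N\geq K$ files, each split into $F$ subfiles of equal size, and is connected to $K$ users by a shared link. The number $F$ is the \textit{subpacketization}. Before the demands are known, each user stores a fraction $\mu=\frac{M}{N}$ of the subfiles. Each user then requests a file and the server broadcasts a message. The \textit{rate} $R$ is the length of this message in units of one file. With coordinated caches, the rate $\frac{K(1-\mu)}{1+K\mu}$ is achievable \cite{MaN}. In the \textit{decentralized} scheme \cite{MaND}, the users fill their caches independently at random, and the rate tends to $\frac{1-\mu}{\mu}(1-(1-\mu)^K)$ as $F\to\infty$. Both rates are optimal for their placements \cite{WTP,YMA}.

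The cost is the size of $F$. Shanmugam et al.\ \cite{SJTLD} proved that, under random placement, \textit{clique cover} delivery needs $F$ exponential in the caching gain. (In such a delivery each transmission is a sum of subfiles, and each intended user has cached all but one of them.) They suggested that delivery inspired by interference alignment might reduce the file size. The question is a real one, since general index codes can be polynomially shorter than clique covers \cite{BKL}, and nonlinear codes can be polynomially shorter than scalar linear ones \cite{LS}.

Much later work kept clique cover delivery and changed the placement, using placement delivery arrays \cite{YCTC,SZG}, Ruzsa--Szemer\'edi graphs \cite{STD}, or projective geometries \cite{PK,CBK}. The impossibility results in \cite{SZG,CHWW} are stated for this kind of delivery. The work \cite{CBK}, which is our starting point, gives a subpacketization dependent bound for \textit{arbitrary} delivery. Like the bounds in \cite{WTP,PK}, it rests on the acyclic subgraph bound of index coding \cite{BBJK}. That bound does not detect the problem for random placement: when subfiles are cached independently and $N,F$ are polynomial in $K$, it is at most $\frac{1-\mu}{\mu}+o(1)$ as soon as $F\geq\log^3K$ (Proposition \ref{prop:acyclic}).

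The contributions and organization of this paper are as follows. Section \ref{sec:review} recalls the framework. Section \ref{sec:general} proves a new lower bound for every uncoded placement and every delivery scheme. Section \ref{sec:linear} bounds the gain of linear delivery in characteristic zero when the caching patterns of the subfiles are weakly correlated. Section \ref{sec:asymptotics} deduces the main result (Theorem \ref{thm:main}). For decentralized uncoded placement with fixed $\mu$, the following hold with high probability.
\begin{itemize}
\item If $F\leq K^a$ for a constant $a>0$, every delivery scheme has
\[
R\geq\frac{1-\mu}{1-(1-\mu)^{a/(a+1)}}-o(1).
\]
The fraction exceeds $\frac{1-\mu}{\mu}$ for every $a$, and tends to infinity as $a\to0$.
\item For any $F$, every linear delivery scheme in characteristic zero has $R=\Omega(\sqrt{K/\log(KF)})$. So linear interference alignment over $\mathbb{R}$ or $\mathbb{C}$ needs $F=e^{\Omega(K)}$ for constant rate, just as clique covers do.
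\end{itemize}
Theorem \ref{thm:design} treats placements that come from $2$-designs, as those of \cite{CBK} do. We do not prove an exponential bound for nonlinear delivery or over small fields. Proposition \ref{prop:RM} shows that the weak correlation property we use cannot by itself give one.

For $F=1$ the problem is index coding on a random graph. There, scalar linear codes need length $\Omega(\sqrt K)$ \cite{HL}, and in fact $\Omega(K/\log K)$ \cite{GRW,ABGMM}. Those proofs count matrices. Ours do not, and they allow large $F$ and subfiles of any length.

\textit{Notations and Terminology:} We write $[n]=\{1,\dots,n\}$, and $\one[\cdot]$ is the indicator function. Logarithms are natural. A set function $h$ is a \textit{polymatroid} if $h(\emptyset)=0$ and $h$ is nondecreasing and submodular. We put $h(A|Z)=h(A\cup Z)-h(Z)$. This quantity obeys the chain rule and does not increase when $Z$ grows. \textit{With high probability} means with probability tending to $1$ as $K\to\infty$.

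\section{Review of the caching framework}
\label{sec:review}
All placements in this paper are \textit{uncoded}: each user stores a set of whole subfiles $W_{i,f}$, with $i\in[N]$ and $f\in[F]$. A placement is \textit{symmetric} if the cached indices $f$ do not depend on $i$. We fix a demand vector with distinct entries, and number the files so that user $k$ requests $W_k$. A lower bound for this demand is also a lower bound on the worst case rate.

Let $\cV$ be the set of pairs $(k,f)$ such that user $k$ has not cached $W_{k,f}$. We assume $\cV\neq\emptyset$. Let $\cU_k\subseteq\cV$ consist of the pairs with first entry $k$. For $v\in\cV$, let $T_v\subseteq[K]$ be the set of users that have not cached $W_v$. The \textit{interference} at user $k$ is
\[
\cI_k=\{v\in\cV\setminus\cU_k:k\in T_v\}.
\]
We also fix a partition of $\cV$ into \textit{classes} $\cS_1,\dots,\cS_n$ and sets $T_1,\dots,T_n\subseteq[K]$, such that $T_v=T_i$ for all $v\in\cS_i$. Classes may be empty. We call all this data an \textit{instance}. One may always take $n=KF$, with at most one element in each class. For a symmetric placement one may take one class for each $f$. Then $\cV$ is the vertex set of the caching line graph of \cite{PK,CBK}, and the $\cU_k$ and $\cS_i$ are its user-cliques and subfile-cliques.

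In a \textit{delivery scheme}, the subfiles are independent and uniform on a finite alphabet of size $Q\geq2$. The server sends an arbitrary function $X$ of the library that takes at most $Q^{RF}$ values. Each user decodes from $X$ and its cache, knowing the placement and all the demands. The rate $R$ is \textit{achievable} if there are such schemes, over any alphabets, with error probability tending to zero. Let $R^*$ be the infimum of the achievable rates. The next lemma is a form of the linear programming relaxation of index coding in \cite{BKL}.

\begin{lemma}\label{lem:poly}
If $R$ is achievable, there is a polymatroid $h$ on $\cV$ with $h(\cV)\leq RF$, with $h(\{v\})\leq1$ for all $v$, and with
\begin{equation}\label{eq:decode}
h(\cU_k|\cI_k)=|\cU_k|\quad\text{for all }k\in[K].
\end{equation}
\end{lemma}
\begin{IEEEproof}
For $A\subseteq\cV$, let $W_{\overline A}$ denote all subfiles of the library outside $A$. Put $h(A)=H(X|W_{\overline A})/\log Q$. Then $h(\emptyset)=0$, $h$ is nondecreasing, and the two upper bounds hold. Also $h(A)\log Q=H(X,W_{\overline A})-H(W_{\overline A})$ is a submodular function minus a modular one, so $h$ is submodular. Finally,
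\[
h(\cU_k|\cI_k)\log Q=I\big(X;W_{\cU_k}\,\big|\,W_{\overline{\cU_k\cup\cI_k}}\big),
\]
and the conditioning includes the cache of user $k$. By Fano's inequality, $h(\cU_k|\cI_k)\to|\cU_k|$ as the error probability tends to zero. The functions $h$ are bounded, so a subsequence converges, and its limit has all the stated properties.
\end{IEEEproof}

Our applications use the following measure of how weakly the sets $T_i$ are correlated. The parameter $\delta\in(0,1)$ will be the uncached fraction $1-\mu$.

\begin{definition}
For $i,j\in[n]$ let
\[
c_{ij}=\frac1K\sum_{k=1}^K(\one[k\in T_i]-\delta)(\one[k\in T_j]-\delta).
\]
Let $\Delta\geq1$ and $\lambda\geq0$. The instance is \textit{$(\delta,\Delta,\lambda)$-mixing} if there is a real symmetric matrix $(c'_{ij})$, with all eigenvalues at most $\Delta$, such that $c_{ij}\leq c'_{ij}+\lambda$ for all $i,j$.
\end{definition}

For such an instance, every real positive semidefinite matrix $G$ with nonnegative entries satisfies
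\begin{equation}\label{eq:mix}
\sum_{i,j}c_{ij}G_{ij}\leq\Delta\tr G+\lambda\sum_{i,j}G_{ij}.
\end{equation}

\section{A new lower bound on the rate}
\label{sec:general}
The plan is to find one set $Z$ that nearly spans the classes and is, at the same time, nearly spanned by the interference at a typical user. The following lemma limits how well both can be done.

\begin{lemma}\label{lem:count}
Let $h$ be a polymatroid on a set containing $\cV$, and suppose that \eqref{eq:decode} holds. Then for every subset $Z$,
\[
|\cV|\leq\sum_{k=1}^Kh(Z|\cI_k)+\sum_{i=1}^nh(\cS_i|Z).
\]
\end{lemma}
\begin{IEEEproof}
Fix a linear order on $\cV$. For $v\in\cS_i$ define
\begin{equation}\label{eq:res}
r_Z(v)=h\big(\{v\}\,\big|\,Z\cup\{u\in\cS_i:u<v\}\big).
\end{equation}
By the chain rule, $\sum_{v\in\cS_i}r_Z(v)=h(\cS_i|Z)$. By \eqref{eq:decode},
\[
|\cU_k|\leq h(Z|\cI_k)+h(\cU_k|Z\cup\cI_k).
\]
Expand the last term by the chain rule in the fixed order. If $v\in\cU_k\cap\cS_i$, then $k\in T_i$, and so $\cS_i\subseteq\cU_k\cup\cI_k$. Thus the term for $v$ is conditioned on $Z$ and on all earlier elements of $\cS_i$, and is at most $r_Z(v)$. Summing over $k$ proves the lemma.
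\end{IEEEproof}

For a probability vector $w$ on $[n]$, let $w[k]=\sum_{i:k\in T_i}w_i$ be the weight that user $k$ has not cached. For $\theta,\omega\in(0,1]$ define
\[
\Phi(\theta,\omega)=\min_{w:\ \max_iw_i\leq\omega}\ \frac1K\sum_{k=1}^Kw[k]^\theta,
\]
with $\Phi(\theta,\omega)=1$ if there is no such $w$.

\begin{theorem}\label{thm:general}
For every instance, all $\theta,\omega\in(0,1]$ and all $\eta\in(0,\frac12)$,
\[
R^*F\geq|\cV|\cdot\min\left\{\frac{1-2\eta}{K\big(1-\Phi(\theta,\omega)+K^{-\theta}\big)},\ \frac{\eta^2\omega^\theta}{n^{1-\theta}}\right\}.
\]
\end{theorem}
\begin{IEEEproof}
Let $R$ be achievable and take $h$ from Lemma \ref{lem:poly}. Write $\beta=1-\Phi(\theta,\omega)+K^{-\theta}>0$. We assume
\begin{equation}\label{eq:assume}
RF<\eta^2\omega^\theta n^{\theta-1}|\cV|
\end{equation}
and show that $(1-2\eta)|\cV|\leq K\beta RF$. For $A\subseteq\cV$ put
\[
\|A\|=\Big(\sum_{i=1}^n|A\cap\cS_i|^{1/\theta}\Big)^\theta.
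\]

We build $Z$ in steps, starting from $Z=\emptyset$. Given $Z$, let $P=\{v\in\cV:r_Z(v)\geq\eta\}$, with $r_Z$ as in \eqref{eq:res}. If $|P|<\eta|\cV|$, we stop. Otherwise we choose a nonempty $A\subseteq P$ that minimizes $h(A|Z)/\|A\|$, and replace $Z$ by $Z\cup A$. (Passing to a subset that minimizes a ratio is a familiar device; see for example \cite{Pet}.) Since $P\cap Z=\emptyset$, the process ends. The two claims below concern one step.

\textit{Claim 1:} The numbers $w_i=(|A\cap\cS_i|/\|A\|)^{1/\theta}$ form a probability vector with all entries at most $\omega$.

\textit{Proof of Claim 1:} They sum to $1$ by the definition of $\|A\|$. By the chain rule and submodularity,
\[
h(A|Z)\geq h(A\cap\cS_i|Z)\geq\sum_{v\in A\cap\cS_i}r_Z(v)\geq\eta|A\cap\cS_i|.
\]
H\"older's inequality gives $\|P\|\geq n^{\theta-1}|P|\geq\eta n^{\theta-1}|\cV|$. By the choice of $A$ and by \eqref{eq:assume},
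\[
\eta w_i^\theta\leq\frac{h(A|Z)}{\|A\|}\leq\frac{h(P|Z)}{\|P\|}\leq\frac{RF}{\eta n^{\theta-1}|\cV|}<\eta\omega^\theta.
\]

\textit{Claim 2:} $\sum_kh(A|Z\cup\cI_k)\leq K\beta\,h(A|Z)$.

\textit{Proof of Claim 2:} By submodularity and then the choice of $A$,
\begin{align}
h(A|Z\cup\cI_k)&\leq h(A|Z)-h(A\cap\cI_k|Z)\nonumber\\
&\leq\Big(1-\frac{\|A\cap\cI_k\|}{\|A\|}\Big)h(A|Z).\label{eq:step}
\end{align}
The union of the classes $\cS_i$ with $k\in T_i$ is the disjoint union of $\cI_k$ and $\cU_k$. Minkowski's inequality therefore gives
\[
\|A\cap\cI_k\|\geq w[k]^\theta\|A\|-\|A\cap\cU_k\|.
\]
The sets $\cU_k$ partition $\cV$ and $1/\theta\geq1$, so $\sum_k\|A\cap\cU_k\|^{1/\theta}\leq\|A\|^{1/\theta}$. By H\"older's inequality, $\sum_k\|A\cap\cU_k\|\leq K^{1-\theta}\|A\|$. Together with Claim 1 this yields
\[
\sum_k\|A\cap\cI_k\|\geq K\big(\Phi(\theta,\omega)-K^{-\theta}\big)\|A\|.
\]
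Summing \eqref{eq:step} over $k$ now proves Claim 2.

We add Claim 2 over all steps. By the chain rule, the final set $Z$ satisfies
\[
\sum_kh(Z|\cI_k)\leq K\beta\,h(Z)\leq K\beta RF.
\]
Since $r_Z(v)\leq1$, the stopping rule gives
\[
\sum_ih(\cS_i|Z)=\sum_vr_Z(v)\leq|P|+\eta|\cV|\leq2\eta|\cV|.
\]
Lemma \ref{lem:count} completes the proof.
\end{IEEEproof}

The classical converse appears at $\theta=\omega=1$, where Claim 1 holds without \eqref{eq:assume}. If all $|T_i|=(1-\mu)K$ and $|\cV|=(1-\mu)KF$, the proof with $\eta\to0$ gives $R^*\geq\frac{K(1-\mu)}{1+K\mu}$, the bound of \cite{WTP}. Low subpacketization makes $n$ small, which allows $\theta<1$.

\section{A lower bound for linear delivery}
\label{sec:linear}
In a \textit{linear delivery scheme} over a field, each subfile is a vector of $L$ field symbols, where $L\geq1$ is arbitrary. The server sends $RFL$ linear combinations of the library symbols. Each user's file must be determined by these and its cache. Clique cover schemes are linear over every field.

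\subsection{Review of isotropic position}
The following fact goes back to Barthe \cite{Bar} and Forster \cite{For} for one-dimensional subspaces. For general subspaces see \cite{BCCT,DH}; in \cite{DH} it is also used to bound a dimension. We include the standard proof.

\begin{lemma}\label{lem:iso}
Let $A_1,\dots,A_n$ be subspaces of $\mathbb{C}^s$ with $\sum_i\dim A_i=gs>0$. Suppose that $\sum_i\dim(A_i\cap A')<g\dim A'$ for every nonzero proper subspace $A'$. Then for some inner product on $\mathbb{C}^s$, the orthogonal projections $\Pi_i$ onto the $A_i$ satisfy $\sum_i\Pi_i=gI$.
\end{lemma}
\begin{IEEEproof}
Discard the zero subspaces, and let the columns of $B_i$ be a basis of $A_i$. We first show that
\[
\psi(H)=\sum_i\log\det(B_i^*HB_i)
\]
attains a minimum on the positive definite Hermitian matrices $H$ of determinant $1$.

Let $x_1\geq\dots\geq x_s$ be the eigenvalues of $H$. Consider a sequence of such matrices with $x_1/x_s\to\infty$. Pass to a subsequence on which the corresponding orthonormal eigenbases converge, say to $u_1,\dots,u_s$. Let $J_i$ be the set of those $j$ for which the row $u_j^*B_i$ is not in the span of the earlier rows. Put $m_j=\sum_i|J_i\cap[j]|$. Then $m_s=gs$, and for $1\leq j<s$,
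\[
m_j=gs-\sum_i\dim\big(A_i\cap\langle u_{j+1},\dots,u_s\rangle\big)>gj.
\]
The Cauchy--Binet formula writes $\det(B_i^*HB_i)$ as a sum of nonnegative terms. The term for $J_i$ is $\prod_{j\in J_i}x_j$ times a factor with a positive limit. Summing by parts and using $\sum_j\log x_j=0$, we get
\[
\psi(H)\geq\sum_{j<s}(m_j-gj)\log\frac{x_j}{x_{j+1}}-O(1)\to\infty.
\]
Thus $x_1/x_s$ is bounded on any minimizing sequence, and the minimum is attained.

Change coordinates so that $H=I$ is a minimizer. For traceless Hermitian $D$, the derivative of $\psi(e^{tD})$ at $t=0$ is $\tr(D\sum_i\Pi_i)$, which must vanish. Hence $\sum_i\Pi_i$ is a scalar matrix, and its trace is $gs$.
\end{IEEEproof}

\subsection{A bound on the caching gain}
\begin{theorem}\label{thm:linear}
Let $K\geq16$, and let the instance be $(\delta,\Delta,\lambda)$-mixing. Every linear delivery scheme over a field of characteristic zero satisfies
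\[
\frac{|\cV|}{RF}\leq\frac{4\sqrt{K\Delta}}{\delta}+\frac{2\lambda K}{\delta^2}.
\]
\end{theorem}
\begin{IEEEproof}
The coefficients generate a field that embeds in $\mathbb{C}$, and decodability is a rank condition, so we work over $\mathbb{C}$. We may assume $L=1$ by treating each symbol as a subfile and leaving it in its class. This changes neither the $T_i$ nor $|\cV|/(RF)$.

Let $S=RF$, and let $a_v\in\mathbb{C}^S$ be the vector of coefficients of $W_v$ in the transmissions. Let $E_i$ and $J_k$ be the spans of the $a_v$ with $v\in\cS_i$ and $v\in\cI_k$, respectively. The vectors $a_v$, $v\in\cU_k$, are independent modulo $J_k$. Otherwise some library with $W_k\neq0$ would look like the zero library to user $k$. Thus the rank function satisfies \eqref{eq:decode}. By Lemma \ref{lem:count}, every subspace $Z\subseteq\mathbb{C}^S$ satisfies
\begin{equation}\label{eq:lincount}
|\cV|\leq\sum_k\dim\frac{Z}{Z\cap J_k}+\sum_i\dim\frac{E_i}{E_i\cap Z}.
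\end{equation}

Put $e(Z)=\sum_i\dim(E_i\cap Z)$ and $g_0=\sqrt{K\Delta}/\delta$. We again build $Z$ in steps, starting from $Z=0$. If $Z=\mathbb{C}^S$, we stop. Otherwise let $g$ be the largest value of
\[
\frac{e(Z')-e(Z)}{\dim(Z'/Z)}
\]
over subspaces $Z'\supsetneq Z$. If $g<g_0$, we stop. If $g\geq g_0$, we replace $Z$ by a maximizer $Z'$ of least dimension. The final subspace $Z$ satisfies
\begin{equation}\label{eq:linstop}
\sum_i\dim\frac{E_i}{E_i\cap Z}=e(\mathbb{C}^S)-e(Z)\leq g_0S.
\end{equation}

Consider one step, from $Z$ to $Z'$. Let $s=\dim(Z'/Z)$, and let $A_i$ be the image of $E_i\cap Z'$ in $Z'/Z$. For $Z\subseteq Y\subseteq Z'$ we have
\[
\sum_i\dim\big(A_i\cap(Y/Z)\big)=e(Y)-e(Z).
\]
By the choice of $Z'$, Lemma \ref{lem:iso} applies. Give $Z'/Z$ an inner product for which $\sum_i\Pi_i=gI$. Let $P_k$ be the orthogonal projection whose kernel is the image of $J_k\cap Z'$. Its rank is
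\[
d_k=\dim\frac{Z'}{Z'\cap J_k}-\dim\frac{Z}{Z\cap J_k}.
\]
Finally, put $b_k=\sum_{i:k\in T_i}\tr(P_k\Pi_i)\geq0$.

\textit{Claim 1:} In each step,
\[
\sum_kd_k\leq\frac{Ks}{\delta^2}\Big(\frac{\Delta}{g_0}+\lambda\Big)+\frac{2}{\delta g_0}\sum_kb_k.
\]

\textit{Proof of Claim 1:} Let $D_k=\sum_i(\delta-\one[k\in T_i])\Pi_i$. Then $\tr(P_kD_k)=\delta gd_k-b_k$. Expanding the inequality $\tr\big((D_k-\delta gP_k)^2\big)\geq0$ gives
\begin{equation}\label{eq:trace}
\delta^2g^2d_k\leq\tr(D_k^2)+2\delta gb_k.
\end{equation}
The Gram matrix $G_{ij}=\tr(\Pi_i\Pi_j)$ is positive semidefinite and has nonnegative entries. Its trace is $gs$, and its entries sum to $g^2s$. By \eqref{eq:mix},
\[
\sum_k\tr(D_k^2)=K\sum_{i,j}c_{ij}G_{ij}\leq Ks(\Delta g+\lambda g^2).
\]
Sum \eqref{eq:trace} over $k$, divide by $\delta^2g^2$, and use $g\geq g_0$.

\textit{Claim 2:} For each $k$, the sum of $b_k$ over all steps is at most $|\cU_k|$.

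\textit{Proof of Claim 2:} Fix $i$ with $k\in T_i$, and set
\[
q(Y)=\dim(E_i\cap Y)-\dim(E_i\cap J_k\cap Y).
\]
The projection $P_k$ vanishes on the image of $E_i\cap J_k\cap Z'$, which has codimension $q(Z')-q(Z)$ in $A_i$. Hence $\tr(P_k\Pi_i)\leq q(Z')-q(Z)$. The sum of these differences over all steps is at most $q(\mathbb{C}^S)$. Moreover $q(\mathbb{C}^S)\leq|\cS_i\cap\cU_k|$, because $\cS_i\setminus\cU_k\subseteq\cI_k$. Summing over $i$ proves Claim 2.

Over all steps, the $d_k$ add up to the $k$-th term of the first sum in \eqref{eq:lincount}, and the dimensions $s$ add up to at most $S$. The two claims, \eqref{eq:lincount} and \eqref{eq:linstop} therefore give
\[
|\cV|\leq\frac{KS}{\delta^2}\Big(\frac{\Delta}{g_0}+\lambda\Big)+\frac{2|\cV|}{\delta g_0}+g_0S.
\]
Since $\delta g_0=\sqrt{K\Delta}\geq4$, the middle term is at most $|\cV|/2$. Rearranging proves the theorem.
\end{IEEEproof}

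For fixed $K,F,L$ and $R$, the existence of encoding and decoding matrices is a system of polynomial equations over $\mathbb{Z}$. By the Nullstellensatz, Theorem \ref{thm:linear} also holds over fields whose characteristic is sufficiently large in terms of $K,F$ and $L$.

\section{Asymptotic analysis of the bounds}
\label{sec:asymptotics}
Throughout this section $K\to\infty$, and $\delta=1-\mu$ is fixed or tends to a limit in $(0,1)$. We first evaluate Theorem \ref{thm:general} for mixing instances.

\begin{lemma}\label{lem:asym}
Let the instance be $(\delta,\Delta,\lambda)$-mixing, with $\lambda\leq\log^{-2}K$ and $|\cV|\geq(\delta-o(1))KF$. Suppose that $\theta$ satisfies
\[
\frac{4\log\log K}{\log K}\leq\theta\leq1\quad\text{and}\quad\Delta^\theta n^{1-\theta}\leq\frac{K}{\log^4K}.
\]
Then $R^*\geq(1-o(1))\,\delta/(1-\delta^\theta)$.
\end{lemma}
\begin{IEEEproof}
Take $\omega=1/(\Delta\log^2K)$ and $\eta=\log^{-1/2}K$. Let $w$ be a probability vector with entries at most $\omega$. By \eqref{eq:mix} with $G=ww^T$,
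\[
\frac1K\sum_k(w[k]-\delta)^2\leq\Delta\omega+\lambda\leq\frac{2}{\log^2K}.
\]
For $x\geq0$ we have $x^\theta\geq\delta^\theta\min\{1,x/\delta\}\geq\delta^\theta-|x-\delta|/\delta$. Hence $\Phi(\theta,\omega)\geq\delta^\theta-O(1/\log K)$. Also $K^{-\theta}\leq\log^{-4}K$.

By concavity in $\theta$, we have $1-\delta^\theta\geq\mu\theta$, which is of larger order than $1/\log K$. So the first term in Theorem \ref{thm:general} corresponds to a rate of at least $(1-o(1))\delta/(1-\delta^\theta)$. The second term corresponds to a rate of at least
\[
\frac{(\delta-o(1))K}{\Delta^\theta n^{1-\theta}\log^3K}\geq(\delta-o(1))\log K.
\]
For large $K$ this exceeds $\delta/(\mu\theta)$, and hence exceeds $\delta/(1-\delta^\theta)$.
\end{IEEEproof}

\subsection{Decentralized placement}
Call a random uncoded placement \textit{decentralized} if the caches of different users are independent, a given user stores a given subfile with probability $\mu$, and it stores two given distinct subfiles with probability at most $\mu^2$. This covers the placement of \cite{MaND}, in which a user stores $\mu F$ uniformly chosen subfiles of each file. It also covers the placement in which all caching decisions are independent.

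\begin{theorem}\label{thm:main}
Fix $\mu\in(0,1)$, and let $\delta=1-\mu$ and $N\geq K$. For a decentralized placement, the following hold with high probability.
\begin{enumerate}
\item[(a)] If $\log F\leq\sqrt K$, then
\[
R^*\geq(1-o(1))\frac{\delta}{1-\delta^\theta},\quad\theta=\frac{\log F+4\log\log K}{\log F+\log K}.
\]
\item[(b)] For any $F$, every linear delivery scheme over a field of characteristic zero has
\[
R\geq\frac{\delta^3}{3}\sqrt{\frac{K}{\log(KF)}}.
\]
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
Take one class for each of the $n=KF$ subfiles of $W_1,\dots,W_K$, and let $T_i$ be the set of users that have not cached that subfile. Put $\lambda=\sqrt{2\log(KF)/K}$.

For $i\neq j$, the number $c_{ij}$ is the average of $K$ independent variables. Each has nonpositive mean and lies in an interval of length at most $1$. By Hoeffding's inequality, $\Pr[c_{ij}>\lambda]\leq e^{-2K\lambda^2}=n^{-4}$. Since $c_{ii}\leq1$, a union bound shows that the instance is $(\delta,1,\lambda)$-mixing with probability at least $1-n^{-2}$. The variables $|\cU_k|/F\in[0,1]$ are independent with mean $\delta$, so $|\cV|\geq(\delta-K^{-1/4})KF$ with high probability.

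In (a), we have $\lambda\leq\log^{-2}K$ for large $K$. The stated $\theta$ lies in the range required by Lemma \ref{lem:asym}, and $n^{1-\theta}=K/\log^4K$. That lemma gives (a). For (b), Theorem \ref{thm:linear} gives
\[
R\geq\frac{(\delta-o(1))K}{4\sqrt K/\delta+\sqrt{8K\log(KF)}/\delta^2}.
\]
The second term of the denominator dominates, and $\sqrt8<3$.
\end{IEEEproof}

If $F\leq K^a$, then $\theta\leq\frac{a}{a+1}+o(1)$, which gives the bound stated in the introduction. If $F=K^{o(1)}$, then $\theta\to0$ and $R^*\to\infty$. For polylogarithmic $F$ we get $R^*=\Omega(\log K/\log\log K)$. Part (b) says that rate $R$ requires $KF\geq\exp(\delta^6K/(9R^2))$.

\subsection{Placements from designs}
Call a symmetric placement \textit{balanced with $n$ groups} if the following hold. The indices $f\in[F]$ split into $n$ groups of equal size, and a user caches all or none of each group. Each user misses exactly $\delta n$ groups, and any two users both miss at most $\delta^2n$ groups. The last condition holds whenever the sets of users that miss the groups form a $2$-design, since the count is then $\delta n\frac{\delta K-1}{K-1}$.

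\begin{theorem}\label{thm:design}
Let $N\geq K$, and consider a balanced placement with $n\geq K$ groups.
\begin{enumerate}
\item[(a)] If $n\leq K^{1+b}$ for a constant $b\in(0,1)$, then $R^*\geq\delta/(1-\delta^b)-o(1)$.
\item[(b)] If $K\geq16$, every linear delivery scheme over a field of characteristic zero has $R\geq\delta^2K/(4\sqrt n)$.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
Take one class for each group. Then $|\cV|=\delta KF$. Let $\Xi$ be the $n\times K$ matrix with entries $\one[k\in T_i]-\delta$. Its columns have squared length $\delta\mu n\leq n/4$ and nonpositive pairwise inner products. So $|\Xi x|^2\leq n|x|^2/4$ for nonnegative $x$, in the Euclidean norm. Splitting a general $x$ into positive and negative parts gives $|\Xi x|^2\leq n|x|^2/2$.

Since $(c_{ij})=\Xi\Xi^T/K$, the instance is $(\delta,n/K,0)$-mixing. Theorem \ref{thm:linear} gives (b). Here $\Delta^\theta n^{1-\theta}=n/K^\theta$, so Lemma \ref{lem:asym} with $\theta=b+4\log\log K/\log K$ gives (a).
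\end{IEEEproof}

The placement of \cite{CBK} is balanced. Its users are the points of a projective space over $\mathbb{F}_q$, and its groups are the subspaces of a fixed codimension $\alpha$. For $\alpha=1$ we have $n=K$. With those caches and fixed $q$, no linear delivery in characteristic zero can lower the rate from $\Theta(K/\log K)$ to $o(\sqrt K)$.

\subsection{Sharpness and comparison}
The next example concerns a single demand vector, and is not a caching scheme for all demands. It shows that mixing alone cannot force superpolynomial subpacketization at every constant rate. It also shows that Theorem \ref{thm:linear} is false over $\mathbb{F}_2$. Let $H_2$ denote the binary entropy function, in bits.

\begin{proposition}\label{prop:RM}
For each integer $r\geq8$ and infinitely many $K$, there is a $(\frac12,1,K^{-1/3})$-mixing instance with $|\cV|=KF/2$ and $F\leq2K^{4H_2(1/r)}$ that has a linear delivery scheme over $\mathbb{F}_2$ of rate at most $(r+1)/2$.
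\end{proposition}
\begin{IEEEproof}
Let $d$ be large, and put $m=rd$,
\[
D=\sum_{i<d}\binom{m-1}{i}\leq2^{mH_2(1/r)},\qquad K=\lfloor2^{m-d}/D\rfloor.
\]
Since $1-\frac1r-H_2(\frac1r)>0.3$, we have $K\geq2^{m/4}$. Thus $F=2D$ obeys the stated bound. By Hoeffding's inequality and a union bound, there are nonzero linear forms $\ell_1,\dots,\ell_K$ on $\mathbb{F}_2^m$ with $|\sum_k(-1)^{\ell_k(x)}|\leq K^{2/3}$ for all $x\neq0$.

Choose disjoint sets $\cU_k\subseteq\{x:\ell_k(x)=1\}$ of size $D$, such that a polynomial function of degree less than $d$ on this hyperplane is determined by its values on $\cU_k$. This can be done greedily. Indeed, these functions form a space of dimension $D$, each nonzero one has at least $2^{m-d}$ nonzero values, and fewer than $2^{m-d}$ points have been used before each choice.

Label $D$ subfiles of file $k$ by the points of $\cU_k$, and let user $k$ cache the other $D$. For $x\in\cU_k$, put $T_x=\{k\}\cup\{j:\ell_j(x)=0\}$, and use singleton classes. Except at $j=k$, we have $\one[j\in T_x]-\frac12=\frac12(-1)^{\ell_j(x)}$. So $c_{xy}\leq\frac14K^{-1/3}+\frac1K\leq K^{-1/3}$ for $x\neq y$.

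The server sends $\sum_xp(x)W_x$ for every multilinear monomial $p$ of degree at most $d$. This takes $2D+\binom{m-1}{d}\leq(r+1)D$ transmissions. For any $u$ of degree less than $d$, user $k$ can form $\sum_x\ell_k(x)u(x)W_x$. It has cached every $W_x$ with $\ell_k(x)=1$ and $x\notin\cU_k$, so it obtains $\sum_{x\in\cU_k}u(x)W_x$. These sums determine its missing subfiles.
\end{IEEEproof}

We now compare with the acyclic subgraph bound, in the form used in \cite{WTP,PK,CBK}. Order the users as $k_1,\dots,k_K$. Let $\rho_j$ count the subfiles requested by $k_j$ that none of $k_1,\dots,k_j$ has cached. The bound is $R^*F\geq\sum_j\rho_j$.

\begin{proposition}\label{prop:acyclic}
Let each user cache each subfile independently with probability $\mu$. Let $N,F\leq K^{O(1)}$ and $F\geq\log^3K$. With high probability, $\sum_j\rho_j\leq(1+o(1))F\delta/\mu$ for all demands with distinct entries and all orderings.
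\end{proposition}
\begin{IEEEproof}
Let $t=\lceil\log(NF)/\log(1/\delta)\rceil=O(\log K)$. Fix $k_1,\dots,k_t$ and their requests. Let $Y$ be $\sum_{j\leq t}\rho_j$ plus the number of subfiles of the other $N-t$ files that none of these users has cached. Then $\sum_j\rho_j\leq Y$, however the ordering and the demands are completed.

The variable $Y$ is a sum of independent indicators, with mean at most $y=F\delta/\mu+1$. By the Chernoff bound, it exceeds $(1+\log^{-1/4}K)y$ with probability $\exp(-\Omega(\log^{5/2}K))$. There are at most $(KN)^t=\exp(O(\log^2K))$ initial choices, so a union bound completes the proof.
\end{IEEEproof}

\begin{table}[htbp]
\centering
\begin{tabular}{|l|c|c|c|}
\hline
 & $\mu=\frac12$ & $\mu=\frac14$ & $\mu=\frac1{10}$\\
\hline
Theorem \ref{thm:main}(a), $F=K^{o(1)}$ & $\infty$ & $\infty$ & $\infty$\\
Theorem \ref{thm:main}(a), $F=K^{1/4}$ & 3.86 & 13.41 & 43.16\\
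Theorem \ref{thm:main}(a), $F=K^{1/2}$ & 2.42 & 8.20 & 26.07\\
Theorem \ref{thm:main}(a), $F=K$ & 1.70 & 5.59 & 17.53\\
Theorem \ref{thm:main}(a), $F=K^{2}$ & 1.35 & 4.29 & 13.26\\
Theorem \ref{thm:main}(a), $F=K^{4}$ & 1.17 & 3.64 & 11.13\\
\hline
$(1-\mu)/\mu$ & 1 & 3 & 9\\
\hline
\end{tabular}
\caption{Limits as $K\to\infty$ of the lower bound on $R^*$ for decentralized placement, rounded down.}
\label{tab}
\end{table}

Table \ref{tab} lists some limiting values of our bound for arbitrary delivery. Its last row is the limiting rate of \cite{MaND} with unlimited subpacketization. In the range of Proposition \ref{prop:acyclic}, that row is also the most that the acyclic subgraph bound can give. The excess over the last row is a cost of limited subpacketization that no delivery scheme can avoid.

\begin{thebibliography}{99}
\bibitem{MaN} M. A. Maddah-Ali and U. Niesen, ``Fundamental limits of caching,'' \emph{IEEE Trans. Inf. Theory}, vol. 60, no. 5, 2014.
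\bibitem{MaND} M. A. Maddah-Ali and U. Niesen, ``Decentralized coded caching attains order-optimal memory-rate tradeoff,'' \emph{IEEE/ACM Trans. Netw.}, vol. 23, no. 4, 2015.
\bibitem{WTP} K. Wan, D. Tuninetti, and P. Piantanida, ``On the optimality of uncoded cache placement,'' in \emph{Proc. IEEE ITW}, 2016.
\bibitem{YMA} Q. Yu, M. A. Maddah-Ali, and A. S. Avestimehr, ``The exact rate-memory tradeoff for caching with uncoded prefetching,'' \emph{IEEE Trans. Inf. Theory}, vol. 64, no. 2, 2018.
\bibitem{SJTLD} K. Shanmugam, M. Ji, A. M. Tulino, J. Llorca, and A. G. Dimakis, ``Finite-length analysis of caching-aided coded multicasting,'' \emph{IEEE Trans. Inf. Theory}, vol. 62, no. 10, 2016.
\bibitem{BKL} A. Blasiak, R. Kleinberg, and E. Lubetzky, ``Broadcasting with side information: Bounding and approximating the broadcast rate,'' \emph{IEEE Trans. Inf. Theory}, vol. 59, no. 9, 2013.
\bibitem{LS} E. Lubetzky and U. Stav, ``Nonlinear index coding outperforming the linear optimum,'' \emph{IEEE Trans. Inf. Theory}, vol. 55, no. 8, 2009.
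\bibitem{YCTC} Q. Yan, M. Cheng, X. Tang, and Q. Chen, ``On the placement delivery array design for centralized coded caching scheme,'' \emph{IEEE Trans. Inf. Theory}, vol. 63, no. 9, 2017.
\bibitem{SZG} C. Shangguan, Y. Zhang, and G. Ge, ``Centralized coded caching schemes: A hypergraph theoretical approach,'' \emph{IEEE Trans. Inf. Theory}, vol. 64, no. 8, 2018.
\bibitem{STD} K. Shanmugam, A. M. Tulino, and A. G. Dimakis, ``Coded caching with linear subpacketization is possible using Ruzsa--Szemer\'edi graphs,'' in \emph{Proc. IEEE ISIT}, 2017.
\bibitem{PK} P. Krishnan, ``Coded caching via line graphs of bipartite graphs,'' in \emph{Proc. IEEE ITW}, 2018.
\bibitem{CBK} Hari Hara Suthan C, Bhavana M, and P. Krishnan, ``Coded caching via projective geometry: A new low subpacketization scheme,'' arXiv preprint, Jan. 2019.
\bibitem{CHWW} M. Cheng, Y. Huang, Y. Wu, and J. Wang, ``Fundamental limits of coded caching with fixed subpacketization,'' arXiv:2510.22145, 2025.
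\bibitem{BBJK} Z. Bar-Yossef, Y. Birk, T. S. Jayram, and T. Kol, ``Index coding with side information,'' \emph{IEEE Trans. Inf. Theory}, vol. 57, no. 3, 2011.
\bibitem{HL} I. Haviv and M. Langberg, ``On linear index coding for random graphs,'' in \emph{Proc. IEEE ISIT}, 2012.
\bibitem{GRW} A. Golovnev, O. Regev, and O. Weinstein, ``The minrank of random graphs,'' \emph{IEEE Trans. Inf. Theory}, vol. 64, no. 11, 2018.
\bibitem{ABGMM} N. Alon, I. Balla, L. Gishboliner, A. Mond, and F. Mousset, ``The minrank of random graphs over arbitrary fields,'' \emph{Israel J. Math.}, vol. 235, 2020.
\bibitem{Pet} G. Petridis, ``New proofs of Pl\"unnecke-type estimates for product sets in groups,'' \emph{Combinatorica}, vol. 32, 2012.
\bibitem{Bar} F. Barthe, ``On a reverse form of the Brascamp--Lieb inequality,'' \emph{Invent. Math.}, vol. 134, 1998.
\bibitem{For} J. Forster, ``A linear lower bound on the unbounded error probabilistic communication complexity,'' \emph{J. Comput. Syst. Sci.}, vol. 65, no. 4, 2002.
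\bibitem{BCCT} J. Bennett, A. Carbery, M. Christ, and T. Tao, ``The Brascamp--Lieb inequalities: Finiteness, structure and extremals,'' \emph{Geom. Funct. Anal.}, vol. 17, 2008.
\bibitem{DH} Z. Dvir and G. Hu, ``Sylvester--Gallai for arrangements of subspaces,'' \emph{Discrete Comput. Geom.}, vol. 56, 2016.
\end{thebibliography}

\end{document}
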